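# Bounded control design with near-optimal precision for every disturbance: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant ellipsoid designs are tuned to a prescribed class of disturbances. This paper asks when one bounded controller can be near-optimal for each individual disturbance signal. The plant is linear, controllable and observable, with independent inputs confined to a compact convex neighborhood $U$ of the origin. The disturbance may enter every state equation. The benchmark is the best input with values in $(1-\varepsilon)U$, chosen with knowledge of the whole disturbance. We prove that its peak error can be matched causally for every $\varepsilon\in(0,1)$, up to a constant factor and an arbitrarily small additive tolerance, if and only if the plant is strongly detectable and has no exponentially unstable mode. In that case one dynamic, time-varying output feedback also matches the benchmark's settling time and ultimate precision up to constants. The factor depends on the plant and on $U$, and grows at most polynomially in $1/\varepsilon$. Integrator chains show that the margin $\varepsilon$ cannot be removed in general.

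**Keywords:** Homogeneity, bounded control, disturbance rejection, competitive analysis.

## I. Introduction

A robust design starts from a description of the disturbances and optimizes the worst case that this description allows. The disturbance met in operation may be smaller, faster or differently directed. It may also be far larger than assumed and still be harmless. Under an actuator bound, these cases call for very different gains. The relevant question is then how the achieved precision compares with the best precision possible for the signal that actually occurred.

The invariant ellipsoid method [2], [3] treats the worst-case problem by linear matrix inequalities. Wang, Polyakov, Zheng, Ping and Boutat [1] extended it to generalized homogeneous controllers, including globally bounded ones, under a structural condition on the disturbance matrix. Their optimal ellipsoid equals the linear one. Nevertheless, their experiments show better precision under the same perturbations. This suggests that a dilation-based controller adapts to the actual signal, which a worst-case ellipsoid does not measure. The present paper determines how far such adaptation can go.

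Global stabilization by bounded inputs requires the absence of exponentially unstable modes [4]. Finite gains for disturbances added inside the saturation are obtained in [5], [6]. Bounded responses to particular classes of external disturbances are established in [7], [8]. Input-constrained funnel control [9] relaxes an error bound during saturation, without comparing the result with the least achievable error. Comparisons with a clairvoyant controller are developed in [10], [11] for quadratic costs and unconstrained inputs.

The closest result is due to Levant [12]. A homogeneous sliding-mode output feedback of sufficient amplitude rejects matched disturbances in a single integrator chain, with an error proportional to the measurement noise. Through identity (4) below, this gives an asymptotic comparison of the kind sought here, for that plant.

Our main result, Theorem 5.3, is a criterion for all minimal plants with independent inputs. Suppose that the plant has no exponentially unstable mode and is strongly detectable in the sense of Hautus [13]. Then one output feedback with values in $U$ guarantees

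$$|z(t)|\le c\max_{(t/c-1)_+\le s\le t}|z^*(s)|+\varphi(t).$$

Here $z^*$ is the output under *any* input with values in $(1-\varepsilon)U$, for the same initial state and disturbance. The tolerance $\varphi$ is any prescribed positive nonincreasing function. Conversely, if either condition fails, then for all small $\varepsilon$ not even the peaks can be compared in this way over all disturbances. When the whole state is regulated, strong detectability is automatic, so the controllable nilpotent plants of [1] are covered for every disturbance matrix.

The construction gives each Jordan chain, and each chain of zeros at infinity, its own homogeneity degree. The main estimate (Lemma 4.1) shows that arbitrarily separated time scales can share one saturated actuator with a bound independent of their separation. Several ingredients are borrowed. Weakening the benchmark comes from online scheduling [14], and geometric search for an unknown level is standard in online algorithms. Separate dilations at zero and at infinity appear in [15]. Passivity arguments for saturated neutral systems appear in [5].

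Section II states the problem, and Section III prepares the coordinates. Section IV treats a known precision level. Section V proves the criterion, and Section VI gives two limitations on integrator chains.

*Notation:* $|\cdot|$ is the Euclidean norm; $\|f\|_I$ is the essential supremum of $|f|$ on $I$, and $\|f\|_t=\|f\|_{[0,t]}$; $a_+=\max\{a,0\}$; $b^{\mathsf H}$ is the conjugate transpose; $\Pi_V$ is the Euclidean projection onto $V$; $S$ is the upper shift matrix and $\iota=(0,\dots,0,1)^\top$, both of the size required by the context. The letter $\gamma$ denotes positive constants depending only on $(A,B,C,U)$. Given a margin $\alpha\in(0,1]$, the letter $K$ denotes constants with $1\le K\le\gamma\alpha^{-\gamma}$. Constants without an index may change from line to line.

## II. Problem statement

Consider the plant

$$\dot x=Ax+Bu+w,\qquad z=Cx,\qquad x(0)=x_0,\qquad u(t)\in U,\tag{1}$$

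where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is measurable and locally bounded. Throughout, $(A,B)$ is controllable, $(A,C)$ is observable, and $\operatorname{rank}B=m$. The set $U$ is compact and convex, and contains the ball of some radius $r_0>0$ about the origin. After rescaling the input, $\operatorname{diam}U\le1$.

A *controller* is a map from $(x_0,w)$ to a measurable input with values in $U$, such that $u|_{[0,t]}$ depends only on $x_0$ and $w|_{[0,t]}$. It is an *output feedback* if it uses only present and past values of $z$.

A *comparison input* is any measurable $u^*$ with values in $(1-\varepsilon)U$. Let $x^*,z^*$ be the response to $u^*$ for the same $x_0$ and $w$. The best precision in hindsight on an interval $I$ is

$$J_\varepsilon(I)=\inf_{u^*}\|z^*\|_I.\tag{2}$$

We seek a controller whose error is bounded by a fixed multiple of (2) for all $x_0$ and $w$. The answer involves two conditions.

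**(H1)** $A$ has no eigenvalue with positive real part.

**(H2)** Strong detectability: $\operatorname{rank}\begin{bmatrix}\lambda I-A&-B\\ C&0\end{bmatrix}=n+m$ whenever $\operatorname{Re}\lambda\ge0$.

A *trajectory* will mean a solution $(e,d)$ of

$$\dot e=Ae+Bd,\qquad y=Ce.\tag{3}$$

The difference $e=x-x^*$ is a trajectory with

$$e(0)=0,\qquad d=u-u^*,\qquad z=y+z^*.\tag{4}$$

The disturbance has cancelled. In (3), (4), the comparison input acts as an unknown matched disturbance, and the comparison output acts as measurement noise. Note that $|d|\le1$.

## III. Preliminaries: chain forms and dilations

### A. Elementary estimates

By observability, every trajectory on an interval $I$ of length at least one satisfies

$$\|e\|_I\le\gamma(\|y\|_I+\|d\|_I).\tag{5}$$

**Lemma 3.1.** *Let $\delta(\dot\xi-\mathrm i\omega\xi)=H\xi+g$ with $\delta>0$ and $\omega\in\mathbb R$. The following bounds hold with constants depending only on $H$.*

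1. *If $H$ is Hurwitz and $\xi(0)=0$, then $\|\xi\|_t\le\gamma\|g\|_t$.*
2. *If $H=S$ and $I$ has length $\delta$, then $\|\xi\|_I\le\gamma(\|\xi_1\|_I+\|g\|_I)$.*

**Proof.** The substitution $\xi(t)=\exp(\mathrm i\omega t)\tilde\xi(t/\delta)$ reduces both claims to $\delta=1$, $\omega=0$. The first is then input-output stability. The second is (5) for an integrator chain. ∎

**Lemma 3.2.** *Let $\dot e^\flat=Ae^\flat+Bd^\flat+f$ on $[0,\infty)$, where $|f|\le\beta$ and $f=0$ after time $T$. If $|e_0-e^\flat(0)|\le\beta$, then some trajectory from $e_0$ satisfies $|e-e^\flat|+|d-d^\flat|\le\gamma\beta$ and coincides with $(e^\flat,d^\flat)$ after time $T+2$.*

**Proof.** On each interval $[i,i+1]$, let $d-d^\flat$ be the minimum-energy input that steers (3) from $e(i)-e^\flat(i)$ to zero in unit time. The difference at time $i+1$ is then produced only by $f|_{[i,i+1]}$. It is at most $\gamma\beta$, and it vanishes if $i\ge T$. ∎

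### B. Two chain forms

Under (H1), Jordan coordinates give the *pole form* of (3):

$$\dot e_s=A_se_s+B_sd,\qquad \dot p_j=(\mathrm i\omega_jI+S)p_j+B_jd,\qquad p_j\in\mathbb C^{k_j}.\tag{6}$$

Here $A_s$ is Hurwitz and $\omega_j\ge0$. One block is kept from each conjugate pair, and blocks with $\omega_j=0$ are real. Let $b_j^{\mathsf H}$ be the last row of $B_j$. By the Hautus controllability test, the vectors $b_j$ belonging to one frequency are linearly independent.

Under (H2), the theorem in the Appendix gives the *zero form*:

$$\begin{aligned}
\dot e_a&=A_ae_a+L_ay,\\
\dot e_b&=A_be_b+L_by_d,\qquad y_b=C_be_b,\\
\dot p_j&=Sp_j+L_jy_d+\iota(b_j^\top d+E_je),\qquad p_j\in\mathbb R^{k_j}.
\end{aligned}\tag{7}$$

Here $y=(y_b,y_d)$ and $y_d=(p_{1,1},\dots,p_{m,1})$. The matrix $A_a$ is Hurwitz, $(A_b,C_b)$ is observable, and $b_1,\dots,b_m$ is a basis of $\mathbb R^m$. For this form put $\omega_j=0$. Changing coordinates and discarding dependent outputs affects only the constants.

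### C. Dilations with different degrees

Assign to chain $j$ the dilation

$$\mathbf d_j(s)=\exp(sG_j),\qquad G_j=k_j^{-1}\operatorname{diag}(k_j,\dots,1).$$

A pure integrator chain, with its input left unscaled, has degree $-1/k_j$ under this dilation. For a precision level $\rho>0$, set

$$\delta_j=\rho^{1/k_j},\qquad \xi_j=\mathbf d_j(-\ln\rho)p_j,\qquad \mathcal D_j=\delta_j\Big(\frac{d}{dt}-\mathrm i\omega_j\Big).$$

Thus $\xi_{j,l}=\delta_j^{-(k_j-l+1)}p_{j,l}$. In both forms,

$$\mathcal D_j\xi_j=S\xi_j+\iota b_j^{\mathsf H}d+\pi_j.\tag{8}$$

In the pole form, $\pi_{j,l}=\delta_j^{l-k_j}(B_jd)_l$ for $l<k_j$, and $\pi_{j,k_j}=0$. In the zero form, $\pi_{j,l}=\delta_j^{l}(L_jy_d)_l/\rho$, with $E_je$ added when $l=k_j$. Therefore

$$|\pi|\le\begin{cases}\gamma\rho^{-1/n}|d|&\text{in the pole form, for }\rho\ge1,\\ \gamma\big(\rho^{1/n}|y|/\rho+|e|\big)&\text{in the zero form, for }\rho\le1.\end{cases}\tag{9}$$

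The pole form will serve for $\rho\ge1$, with $h=1$. The zero form will serve for $\rho<1$, with $h=\min_j\delta_j$. In both cases $h\le\delta_j$ for all $j$, and there is $\kappa\in(0,1]$, independent of $\rho$, such that

$$\frac1h\int_0^h\Big|\operatorname{Re}\sum_jb_j\exp(\mathrm i\omega_j\tau)s_j\Big|\,d\tau\ge\kappa|s|\tag{10}$$

for all vectors $s$ with $s_j$ real whenever $\omega_j=0$. Indeed, the independence of the $b_j$ at each frequency makes the left side a norm. In the zero form this norm does not depend on $h$.

## IV. Control at a given precision level

Fix $\alpha\in(0,1]$ and a compact convex set $V\subset U$. Let $V_\alpha$ consist of the centers of closed balls of radius $\alpha$ contained in $V$. In this section and in Section V-A, $u^*$ and $z^*$ in (4) are arbitrary signals, with $u^*$ measurable and $z^*$ continuous.

### A. Several time scales and one actuator

**Lemma 4.1.** *In either form, suppose that on $[0,T]$*

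$$\mathcal D_j\sigma_j=b_j^{\mathsf H}(u-u^*)+f_j,\qquad \sigma(0)=0,\qquad u=\Pi_V\Big(\nu-\operatorname{Re}\sum_jb_j\sigma_j\Big),$$

*where $\sigma_j$ is real if $\omega_j=0$. Let $u^*(t)\in V_\alpha$, $|f|\le\kappa\alpha/2$ and $|\nu|\le\gamma$. Then $\|\sigma\|_T\le K_1$, where $K_1$ is independent of $T$ and of the $\delta_j$.*

**Proof.** The right sides of the differential equations are bounded, and $h\le\delta_j$. Hence

$$|\sigma_j(t+\tau)-\exp(\mathrm i\omega_j\tau)\sigma_j(t)|\le\gamma,\qquad 0\le\tau\le h.\tag{11}$$

Order the chains so that $\delta_1\ge\delta_2\ge\cdots$. Assume inductively that $|\sigma_i|\le K$ for $i<j$, and put

$$s=(\sigma_i)_{i\ge j},\qquad Y=\operatorname{Re}\sum_{i\ge j}b_i\sigma_i,\qquad \Phi=\tfrac12\sum_{i\ge j}\delta_i|\sigma_i|^2.$$

Then $u=\Pi_V(\nu'-Y)$ with $|\nu'|\le K$. The projection inequality gives

$$Y^\top(u-v)\le(\nu'-u)^\top(u-v)\le K\qquad\text{for all }v\in V.$$

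For $Y\ne0$, take $v=u^*-\alpha Y/|Y|$. This gives $Y^\top(u-u^*)\le K-\alpha|Y|$, which also holds for $Y=0$. Consequently,

$$\dot\Phi\le K-\alpha|Y|+\tfrac12\kappa\alpha|s|.$$

Integrating and using (10), (11), we obtain a constant $K'$ such that

$$\Phi(t+h)-\Phi(t)\le h\big(K'-\tfrac12\kappa\alpha|s(t)|\big).$$

If $|s(t)|\ge2K'/(\kappa\alpha)$, then $\Phi(t+h)\le\Phi(t)$. Otherwise,

$$\Phi(t+h)\le\tfrac12\delta_j|s(t)|^2+hK'\le K\delta_j.$$

Since $\Phi(0)=0$, it follows that $\Phi\le K\delta_j$ at all multiples of $h$ in $[0,T]$. At those times $|\sigma_j|^2\le2\Phi/\delta_j\le2K$. Inequality (11) extends the bound to $[0,T]$. There are at most $n$ induction steps, so the final constant is polynomial in $1/\alpha$. ∎

### B. A saturated linear feedback

**Proposition 4.2.** *Assume (H1) and (H2). There is $K_A$ such that for every $\rho>0$ some stable, strictly proper linear filter $F_\rho$ has the following property. Let $u=\Pi_V(F_\rho z)$ in (3), (4), with the filter initially at rest. If $u^*(t)\in V_\alpha$ and $\|z^*\|_T\le\rho$, then $\|z\|_T\le K_A\rho$.*

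**Proof.** Put $\theta=\min\{\rho,1/\rho\}^{1/n}$. All times below belong to $[0,T]$.

*Step 1: measurements.* We construct signals $\mu_j$, obtained from $z$ by stable proper filters, such that

$$|\mu_j-\xi_{j,1}|\le\gamma,\qquad \|\pi\|_t\le\gamma_0\theta(1+\|\xi\|_t),\qquad \|y\|_t\le\gamma\rho(1+\|\xi\|_t).\tag{12}$$

For $\rho\ge1$, use the observer $\dot{\hat e}=A\hat e+L(z-C\hat e)$, $\hat e(0)=0$, with $A-LC$ Hurwitz. Its error is at most $\gamma(1+\rho)$. Let $\mu_j$ be its estimate of $p_{j,1}/\rho$. Then (12) follows from (9), $|e_s|\le\gamma$ and $|p_j|\le\rho|\xi_j|$.

For $\rho<1$, first square the plant down, as in [16]. The pair $(A_b,L_b)$ is controllable, since an uncontrollable mode of it would be one of $(A,B)$. Choose $F$ with $A_b+L_bF$ Hurwitz, and put $\psi=y_d-Fe_b$. Then

$$\dot e_b=(A_b+L_bF)e_b+L_b\psi.\tag{13}$$

So $y$ is the output of a stable proper filter driven by $\psi$. Conversely, an observer for $(A_b,C_b)$ gives $\psi=Wy$ with $W$ stable and proper.

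The plant with output $\psi$ satisfies (H2). Indeed, by (13), an exponential solution with $\operatorname{Re}\lambda\ge0$ and $\psi=0$ has $e_b=0$, and therefore $y=0$. For the rest of this proof, use the zero form of this square plant. It has no $e_b$ component. Put $\mu_j=(Wz)_j/\rho$ in its output coordinates. We have

$$Wz=\psi+Wz^*,\qquad |\psi|\le\gamma\rho|\xi|,\qquad \|e_a\|_t\le\gamma\|\psi\|_t,\qquad |p_j|\le\theta|\xi_j|.$$

Together with (9) for the square plant, these relations prove (12).

*Step 2: the feedback.* Choose real vectors $g_j$ such that $S-g_j(1,0,\dots,0)$ is Hurwitz, and run

$$\mathcal D_j\hat\xi_j=S\hat\xi_j+g_j(\mu_j-\hat\xi_{j,1}),\qquad \hat\xi_j(0)=0.$$

For a parameter $a\in(0,1]$, define

$$\eta_{j,l}=a^{k_j-l}\xi_{j,l},\qquad \sigma_j=\sum_{l=1}^{k_j}\binom{k_j-1}{l-1}\eta_{j,l}.\tag{14}$$

Define $\hat\sigma_j$ from $\hat\xi_j$ in the same way, and set $F_\rho z=-\operatorname{Re}\sum_jb_j\hat\sigma_j$.

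*Step 3: the estimate.* Suppose for the moment that $\|\pi\|_t\le a$. Lemma 3.1 gives $\|\xi-\hat\xi\|_t\le\gamma$. Thus $u$ has the form required in Lemma 4.1, with a bound on $\nu$ independent of $a$ and $\rho$. This fixes $K_1$.

For $l<k_j$, equation (8) yields

$$a^{-1}\mathcal D_j\eta_{j,l}=\eta_{j,l+1}+a^{k_j-l-1}\pi_{j,l}.$$

Eliminating $\eta_{j,k_j}$ by (14) leaves a companion matrix with characteristic polynomial $(\lambda+1)^{k_j-1}$. Apply Lemma 3.1 with time scale $\delta_j/a$, and then differentiate (14). For some $\gamma_1\ge1$ we get

$$\|\eta\|_t\le\gamma_1(1+\|\sigma\|_t),\qquad \mathcal D_j\sigma_j=b_j^{\mathsf H}d+f_j,\qquad \|f\|_t\le\gamma_1a(1+\|\sigma\|_t).$$

Taking $\gamma_0\ge1$, choose successively

$$a=\frac{\kappa\alpha}{2\gamma_1(1+2K_1)},\qquad K_2=\gamma_1a^{-n}(1+K_1),\qquad \theta_0=\frac{a}{\gamma_0(1+2K_2)}.$$

Let $\theta\le\theta_0$. As long as $\|\sigma\|_t\le2K_1$ and $\|\xi\|_t\le2K_2$, we have $\|\pi\|_t\le a$ and $\|f\|_t\le\kappa\alpha/2$. Lemma 4.1 then gives $\|\sigma\|_t\le K_1$, and hence $\|\xi\|_t\le K_2$. By continuity, these bounds hold on all of $[0,T]$. Now (12) gives $\|z\|_T\le K\rho$.

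For the remaining levels $\theta_0^n<\rho<\theta_0^{-n}$, use the filter of level $\theta_0^{-n}$. This multiplies the constant by at most $\theta_0^{-2n}$. ∎

### C. Continuation by a small input

The next result will allow a controller to be restarted.

**Proposition 4.3.** *Assume (H1) and (H2). There is $K_B\ge2$ with the following property. Let $\rho>0$ and $T\ge K_B$. Suppose that a trajectory on $[0,T]$ satisfies*

$$e(0)=0,\qquad \|d\|_T\le1,\qquad \|y\|_{[T/2,T]}\le\rho.$$

*Then it has a continuation such that $|d|\le\alpha$ and $|y|\le K_B\rho$ on $[T,\infty)$, and $y=0$ on $[K_BT,\infty)$.*

**Proof.** Measure time along the continuation by $\tau=t-T$. Fix a smooth function $\chi$ that equals one near zero and vanishes on $[1,\infty)$. If a chain satisfies

$$|p_{j,l}(T)|\le\gamma\delta_j^{k_j-l+1},\qquad l=1,\dots,k_j,\tag{15}$$

then for $M\ge1$ put

$$P_j(\tau)=\chi\Big(\frac{\tau}{M\delta_j}\Big)\sum_{l=1}^{k_j}p_{j,l}(T)\frac{\tau^{l-1}}{(l-1)!},\qquad p^\flat_{j,l}(\tau)=\exp(\mathrm i\omega_j\tau)P_j^{(l-1)}(\tau).$$

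The curve $p_j^\flat$ starts at $p_j(T)$ and vanishes for $\tau\ge M\delta_j$. The Leibniz rule gives

$$|P_j^{(i)}|\le\gamma(M\delta_j)^{k_j-i}/M,\qquad 0\le i\le k_j.\tag{16}$$

*Large levels.* Let $\rho\ge1$ and $T\ge2$. Use the pole form, with $\delta_j$ replaced by $\min\{\rho^{1/k_j},T/2\}\ge1$. If $\delta_j=T/2$, then (15) follows from variation of constants, since $e(0)=0$ and $|d|\le1$. Otherwise, (5) gives $|\xi_{j,1}|\le\gamma$ on $[T/2,T]$, and (15) follows from (8), (9) and Lemma 3.1. Also $|e_s(T)|\le\gamma$.

Set $e_s^\flat=\chi(\tau/M)\exp(A_s\tau)e_s(T)$ and $d^\flat=0$. By (16), the resulting curve satisfies $|e^\flat|\le\gamma M^n\rho$ and solves (3) up to a defect of size $\gamma/M$. It vanishes for $\tau\ge MT/2$. Lemma 3.2 gives a continuation with

$$|d|\le\gamma/M,\qquad |y|\le\gamma M^n\rho,\qquad e=0\ \text{ for }\tau\ge MT/2+2.$$

It suffices to take $M$ equal to a large multiple of $1/\alpha$.

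*Small levels.* Let $\rho\le M^{-n}$ and $T\ge2$. Use the zero form (7) of the original plant. On $[T/2,T]$, inequality (5) gives $|e|\le\gamma$. The same inequality for the observable subsystem $e_b$ gives $|e_b|\le\gamma\rho$ there. Since $A_a$ is Hurwitz,

$$|e_a(T)|\le\gamma\big(\exp(-T/\gamma)+\rho\big).$$

Again (8), (9) and Lemma 3.1 give (15).

Set $e_a^\flat=\exp(A_a\tau)e_a(T)$ and $e_b^\flat=0$. Define $d^\flat$ by the equations $b_j^\top d^\flat+E_je^\flat=P_j^{(k_j)}$. Since $M\delta_j\le1$, inequality (16) gives

$$|p_j^\flat|+|P_j^{(k_j)}|\le\gamma/M,\qquad |Ce^\flat|\le\gamma M^n\rho,\qquad Ce^\flat=0\ \text{ for }\tau\ge1.$$

The defect in (7) consists only of the terms containing $L_a,L_b,L_j$. It is at most $\gamma M^n\rho$ and vanishes for $\tau\ge1$. The initial mismatch is $e_b(T)$. Lemma 3.2 therefore gives a continuation with

$$|d|\le\gamma\big(M^{-1}+\exp(-T/\gamma)+M^n\rho\big),\qquad |y|\le\gamma M^n\rho,\qquad y=0\ \text{ for }\tau\ge3.$$

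Take $M$ equal to a large multiple of $1/\alpha$. There is then $K_3$ such that $|d|\le\alpha$ whenever $T\ge K_3$ and $\rho\le1/K_3$.

For $1/K_3<\rho<1$, apply the first case at level one and multiply the constant by $K_3$. ∎

## V. Near-optimal precision for every disturbance

### A. Unknown precision level

**Proposition 5.1.** *Assume (H1) and (H2). There is $K_C$ such that for every $\rho_0>0$ some output feedback with values in $V$ guarantees*

$$\|z\|_t\le K_C\max\{\|z^*\|_t,\rho_0\},\qquad t\ge0,$$

*in (3), (4), whenever $u^*$ takes values in $V_\alpha$.*

**Proof.** Take $K_A$, $K_B$ and $F_\rho$ for the margin $\alpha/2$. Put $\Lambda=1+K_B(2K_A+1)$ and $\rho_i=\Lambda^i\rho_0$. At time $t$, apply $u=\Pi_V(F_{\rho_i}z)$, where $i\ge0$ is the least index with $\|z\|_t<2K_A\rho_i$. Start the filter from rest at each change of index. Since $u$ is bounded, $z$ is continuous and locally bounded. So the index increases by unit steps, finitely often on bounded intervals.

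Fix $t$ and put $\rho=\max\{\|z^*\|_t,\rho_0\}$. Let $i\ge1$ be the least index with $\rho_{i-1}\ge\rho$, so that $\rho_i\le\Lambda^2\rho$. It is enough to show that the index does not exceed $i$ by time $t$.

The initial index is below $i$, because $z(0)=z^*(0)$. Suppose that $i$ is reached at a time $T\le t$. Then $\|y\|_T\le(2K_A+1)\rho_{i-1}$. Prefix a sufficiently long interval of rest to the trajectory and apply Proposition 4.3. This gives a trajectory $(g,v)$ on $[T,\infty)$ with

$$g(T)=e(T),\qquad |v|\le\alpha/2,\qquad |Cg|\le(\Lambda-1)\rho_{i-1}.$$

The difference $e-g$ starts from zero at $T$ and has input $u-(u^*+v)$, where $u^*+v\in V_{\alpha/2}$. Moreover,

$$z=C(e-g)+(z^*+Cg),\qquad \|z^*+Cg\|_{[T,t]}\le\rho_i.$$

Proposition 4.2 gives $|z|\le K_A\rho_i$ while index $i$ is active in $[T,t]$. No further switch can therefore occur. The claim holds with $K_C=2K_A\Lambda^2$. ∎

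### B. The criterion

For necessity we use a converse to the continuation property.

**Lemma 5.2.** *Let $\varepsilon\in[0,1)$ and $\rho>0$. Suppose that a controller guarantees $\|z\|_{[0,\infty)}\le cJ_\varepsilon([0,\infty))+\rho$ for $x_0=0$ and all bounded $w$. Let $(e^\circ,d^\circ)$ be a trajectory on $[0,T]$ with*

$$e^\circ(0)=0,\qquad |d^\circ|\le(1-\varepsilon)r_0,\qquad |Ce^\circ|\le\rho.$$

*Then for every seminorm $\ell$ and every $L>0$ there is a trajectory on $[0,L]$ with*

$$\ell(e(0))\ge\ell(e^\circ(T)),\qquad d(t)\in\varepsilon U,\qquad |y|\le(c+3)\rho.$$

**Proof.** Let $w=0$ on $[0,T]$. On this interval take $(x^*,u^*)=\pm(e^\circ,d^\circ)$. By the triangle inequality, one of the signs gives $\ell(x(T)-x^*(T))\ge\ell(e^\circ(T))$.

Fix a delay $\tau>0$. Put $u^*=0$ on $(T,T+\tau)$, and

$$u^*(t)=(1-\varepsilon)u(t-\tau)\quad(t\ge T+\tau),\qquad w(t)=-Ax^*(T)-Bu^*(t)\quad(t>T).$$

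By causality, these equations define a bounded $w$ successively on intervals of length $\tau$. The state $x^*$ is constant after $T$, so $|z^*|\le\rho$ at all times. Hence $|C(x-x^*)|\le(c+2)\rho$.

For $t\ge T$, the function

$$\tilde e(t)=x(t)-x^*(t)-(1-\varepsilon)B\int_{\max\{T,t-\tau\}}^tu(s)\,ds$$

satisfies $\dot{\tilde e}=A\tilde e+\varepsilon Bu+O(\tau)$. Thus the trajectory from $x(T)-x^*(T)$ with input $\varepsilon u$ differs from $x-x^*$ by $O(\tau)$ on $[T,T+L]$, uniformly in $u$. Choose $\tau$ small and shift time. ∎

**Theorem 5.3.** *Under the standing assumptions of Section II, the following three claims are equivalent.*

1. *Conditions (H1) and (H2) hold.*

2. *For every $\varepsilon\in(0,1)$ there is $c\ge1$ such that, for every nonincreasing $\varphi:[0,\infty)\to(0,\infty)$, some output feedback with values in $U$ guarantees*
$$|z(t)|\le c\,J_\varepsilon\big([(t/c-1)_+,\,t]\big)+\varphi(t)\tag{17}$$
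*for all $x_0$, all $w$ and all $t\ge0$.*

3. *For every $\varepsilon\in(0,1)$ there is $c\ge1$ such that, for every $\rho>0$, some controller guarantees*
$$\|z\|_{[0,\infty)}\le c\,J_\varepsilon([0,\infty))+\rho\tag{18}$$
*for $x_0=0$ and all bounded $w$.*

*If they hold, one can take $c\le\gamma\varepsilon^{-\gamma}$.*

**Proof.** The implication 2) ⇒ 3) is immediate.

*Sufficiency, 1) ⇒ 2).* Put $V=(1-\varepsilon/2)U$ and $\alpha=\varepsilon r_0/4$. Then $(1-\varepsilon)U\subset V_{2\alpha}$, and the closed $\alpha$-neighborhood of $V$ lies in $U$. Take $K_B$ and $K_C$ for this $\alpha$. Define

$$t_0=0,\qquad t_k=(2K_B)^k,\qquad I_k=[t_k/2,t_k]\qquad(k\ge1).$$

Let $\beta_0\ge\beta_1\ge\cdots>0$ be tolerances, to be fixed below.

On $[0,t_1)$, use the feedback of Proposition 5.1 with $\rho_0=\beta_0$. At each $t_k$, $k\ge1$, the controller performs three steps.

- **(a) Fit.** For a measurable $\hat u:[0,t_k]\to U$, let $\hat e_k$ be the trajectory from zero with input $u-\hat u$. Choose $\hat u$ so that $\|z-C\hat e_k\|_{I_k}$ is within $\beta_k$ of its infimum. This is a convex problem in the recorded data.
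- **(b) Continue.** Extend $\hat e_k$ by Proposition 4.3 at level $\|C\hat e_k\|_{I_k}+\beta_k$. Denote the continuation input by $\hat v_k$.
- **(c) Restart.** On $[t_k,t_{k+1})$, apply $u=\hat v_k+u_k$. Here $u_k$ is the feedback of Proposition 5.1, restarted with $\rho_0=\beta_k$ and driven by $z-C\hat e_k$.

This is an output feedback with values in $U$. Fix any comparison input and put

$$R_k(t)=\|z^*\|_{[t_k/2,\,t]}+\beta_k.$$

The choice $\hat u=u^*$ is allowed in (a), and by (4) its residual is $z^*$. Therefore

$$\|z-C\hat e_k\|_{I_k}\le R_k(t_k),\qquad \|C(e-\hat e_k)\|_{I_k}\le2R_k(t_k).\tag{19}$$

On $[0,t_k]$, the difference $e-\hat e_k$ is a trajectory from zero with input $\hat u-u^*$, whose norm is at most one. Proposition 4.3 gives it a continuation $(g,v)$ with $|v|\le\alpha$ and $|Cg|\le2K_BR_k(t_k)$. This continuation is used only in the analysis.

The function $e-\hat e_k-g$ starts from zero at $t_k$ and has input $u_k-(u^*+v)$, where $u^*+v\in V_\alpha$. Also,

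$$z-C\hat e_k=C(e-\hat e_k-g)+(z^*+Cg).$$

Proposition 5.1 now yields

$$|z(t)-C\hat e_k(t)|\le K_C(1+2K_B)R_k(t),\qquad t_k\le t\le t_{k+1}.\tag{20}$$

This also holds for $k=0$, with $\hat e_0=0$.

The output $C\hat e_k$ vanishes on $I_{k+1}$, because $t_{k+1}/2=K_Bt_k$ for $k\ge1$. Hence (20), applied on the preceding interval, gives $\|z\|_{I_k}\le KR_{k-1}(t_k)$ for $k\ge1$. By (19), the same type of bound holds for $\|C\hat e_k\|_{I_k}$. By (b), it then holds for $|C\hat e_k(t)|$ at all $t\ge t_k$. Combining this with (20), we obtain

$$|z(t)|\le K_4R_{(k-1)_+}(t),\qquad t_k\le t\le t_{k+1},$$

where $K_4$ is independent of $k$ and of the tolerances.

For $k\ge2$ we have $t_{k-1}/2\ge t/(8K_B^2)$. For $k\le1$ we have $t\le4K_B^2$. Choose

$$c=\max\{K_4,8K_B^2\},\qquad \beta_k=\varphi(t_{k+2})/K_4.$$

Taking the infimum over $u^*$ proves (17). The bound on $c$ follows from $\alpha=\varepsilon r_0/4$.

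*Necessity of (H1).* Assume 3), and suppose that $q^{\mathsf H}A=\lambda q^{\mathsf H}$ with $q\ne0$ and $\operatorname{Re}\lambda>0$. Put $\ell(e)=|q^{\mathsf H}e|$ and $R=|q^{\mathsf H}B|/\operatorname{Re}\lambda$. Controllability gives $q^{\mathsf H}B\ne0$. For any $\varepsilon\in(0,1)$, a small pulse followed by zero input produces a trajectory $e^\circ$ with $\ell(e^\circ(T))\ge R+1$.

Apply Lemma 5.2 with $\rho=1+\|Ce^\circ\|_T$. Since $|d|\le1$, the resulting trajectory satisfies

$$\ell(e(L))\ge R+\exp(L\operatorname{Re}\lambda).$$

On the other hand, (5) bounds $|e(L)|$ independently of $L\ge1$. This is a contradiction.

*Necessity of (H2).* Assume 3), and suppose that

$$(\lambda I-A)e_0=Bd_0,\qquad Ce_0=0,\qquad (e_0,d_0)\ne0,\qquad \operatorname{Re}\lambda\ge0.$$

Since $\operatorname{rank}B=m$, we have $e_0\ne0$. Scale the pair so that $\operatorname{Re}e_0\ne0$ and $|d_0|\le r_0/4$. The trajectory $\operatorname{Re}[\exp(\lambda t)(e_0,d_0)]$ has zero output and is bounded for $t\le0$.

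For $i=1,\dots,N$, form a trajectory that rests until time $-i$, joins this one during $[-i,-i+1]$ by a minimum-energy input, and follows it afterwards. The joining intervals do not overlap. The average of these $N$ trajectories therefore starts from zero at time $-N$, ends at $\operatorname{Re}e_0$ at time zero, and satisfies

$$|d^\circ|\le r_0/4+\gamma/N,\qquad |Ce^\circ|\le\gamma/N.$$

For $\varepsilon\le1/2$ and large $N$, apply Lemma 5.2 with $\rho=\gamma/N$, $\ell=|\cdot|$ and $L=1$. Inequality (5) gives

$$|\operatorname{Re}e_0|\le\gamma\big(\varepsilon+(c+3)/N\big).$$

The constant $c$ does not depend on $N$. Letting $N\to\infty$ gives $|\operatorname{Re}e_0|\le\gamma\varepsilon$, which is false for small $\varepsilon$. ∎

### C. Overshoot, settling time and attractive sets

**Corollary 5.4.** *Assume (H1) and (H2), and let $\varphi(t)\to0$. For all $x_0$, all $w$ and every comparison input, the feedback in (17) has the following properties.*

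1. *$\sup_t|z(t)|\le c\sup_t|z^*(t)|+\varphi(0)$.*
2. *If $|z^*(t)|\le\rho$ for $t\ge T$, then $|z(t)|\le c\rho+\varphi(t)$ for $t\ge c(T+1)$.*
3. *$\limsup_{t\to\infty}|z(t)|\le c\limsup_{t\to\infty}|z^*(t)|$.*

**Proof.** The first claim follows directly from (17). For $t\ge c(T+1)$, the interval in (17) lies in $[T,\infty)$. This gives the other two claims. ∎

The three claims may be applied to three different comparison inputs, each optimal for its own criterion.

For $C=I_n$, condition (H2) follows from $\operatorname{rank}B=m$, so only (H1) is needed. Suppose that some feedback with values in $(1-\varepsilon)U$ makes the ellipsoid $x^\top X^{-1}x\le1$ globally attractive for the disturbances $w=D\zeta$, $\zeta^\top Q\zeta\le1$. For these disturbances, Corollary 5.4 gives

$$\limsup_{t\to\infty}|x(t)|^2\le c^2\operatorname{tr}X.$$

Thus one controller attains the trace criterion of [1], up to the factor $c^2$ and the margin $\varepsilon$, for all $D$ and $Q$ simultaneously. It uses neither matrix.

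For exponentially unstable plants, such as the linearized pendulum of [1], a local peak estimate remains.

**Corollary 5.5.** *Assume only (H2). For every $\varepsilon\in(0,1)$ there are $c,\bar\rho>0$ such that, for every $\rho_0\in(0,\bar\rho)$, some output feedback with values in $U$ guarantees*

$$\|z\|_t\le c\max\{J_\varepsilon([0,t]),\rho_0\}\qquad\text{whenever }J_\varepsilon([0,t])<\bar\rho.$$

**Proof.** At sufficiently small levels, the proofs of Propositions 4.2 and 4.3 use only (H2). Put $F_\rho=0$ at larger levels, and repeat the proof of Proposition 5.1 with $V=U$ and $\alpha=\varepsilon r_0$. That proof invokes the two propositions only at levels not exceeding $\Lambda^2\max\{\|z^*\|_t,\rho_0\}$. It therefore applies when $\bar\rho$ is small. ∎

## VI. Examples: integrator chains

Let $A=S$, $B=\iota$, $n\ge2$ and $U=[-1/2,1/2]$. The first example shows that both the margin and a power of $1/\varepsilon$ are unavoidable.

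**Proposition 6.1.** *Let $z=x_1$ and $\varepsilon\in[0,1/2]$. Suppose that a controller satisfies (18) with $\rho=1/4$, for $x_0=0$ and all bounded $w$. Then $\varepsilon>0$ and*

$$c\ge\tfrac12\big(8(n-1)\varepsilon\big)^{1-n}-3.$$

**Proof.** Apply Lemma 5.2 with $d^\circ=1/4$ on $[0,1]$ and $\ell(e)=|e_n|$. It gives a function $y$ on $[0,L]$ with

$$|y^{(n-1)}(0)|\ge1/4,\qquad |y^{(n)}|\le\varepsilon/2,\qquad |y|\le(c+3)/4.$$

If $\varepsilon L\le1/4$, then $|y^{(n-1)}|\ge1/8$ throughout. The finite difference of order $n-1$ with step $L/(n-1)$ then gives

$$2^{n-1}\,\frac{c+3}{4}\ge\frac18\Big(\frac{L}{n-1}\Big)^{n-1}.$$

For $\varepsilon=0$, letting $L\to\infty$ gives a contradiction. Otherwise take $L=1/(4\varepsilon)$. ∎

The second example shows why the construction uses memory. It applies, in particular, to the bounded homogeneous state feedback of [1].

**Proposition 6.2.** *Let $n=2$, $z=x$ and $\varepsilon\in(0,1)$. Let $u=k(x)$ take values in $U$ and be locally Lipschitz away from the origin. For $x_0=(0,1)^\top$ and every $R>0$, there are $w$ and $t$ with*

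$$|x(t)|\ge R,\qquad J_\varepsilon([0,t])\le1+2\sqrt R.$$

**Proof.** For a comparison input $u^*$, solve

$$\dot e_1=e_2,\qquad \dot e_2=k(e_1,1)-u^*,\qquad e(0)=0.$$

Put $x=(e_1,1)^\top$ and $w=\dot x-Ax-Bk(x)$. Then $x$ is the closed-loop solution, and the response to $u^*$ is $x^*=x-e=(0,1-e_2)^\top$. Since $|\dot e_2|\le1$ and $e_2(0)=0$, we have $\|e_2\|_t^2\le4\|e_1\|_t$. It suffices to show that some $u^*$ drives $|e_1|$ to $R$, and to stop at the first such time.

Suppose that none does. Then the closure of the reachable set of $e$ is compact and forward invariant. The energy

$$\mathcal E=\tfrac12e_2^2-\int_0^{e_1}k(s,1)\,ds$$

attains its maximum on this set, and $\dot{\mathcal E}=-u^*e_2$. Start at a maximizer with a constant $u^*\ne0$. If $e_2\ne0$, give $-u^*$ the sign of $e_2$. If $e_2=0$, give it the sign of $k(e_1,1)$, with either sign allowed when this value is zero. In both cases $\mathcal E$ increases, a contradiction. ∎

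## VII. Conclusion

For minimal linear plants with independent inputs and unrestricted disturbances, two classical conditions decide whether advance knowledge of the disturbance can be replaced, up to a constant factor and an arbitrarily small tolerance, by an arbitrarily small actuator reserve. They are strong detectability and the absence of exponentially unstable modes. Under these conditions, one output feedback is near-optimal in peak error, settling time and ultimate precision for every disturbance signal.

The constant $c$ has not been optimized, and its exact exponent in $1/\varepsilon$ is not determined here. The peak estimate needs only a switched saturated linear filter. The settling and asymptotic estimates additionally use a convex fit at geometrically spaced times.

## Appendix

**Theorem A.1** (special coordinate basis, left-invertible case [16]). *Let $B$ have full column rank $m$, and let $C$ have full row rank. Suppose that the matrix in (H2) has full column rank for some $\lambda\in\mathbb C$. Then invertible changes of the state and output coordinates bring (3) to the form (7). In this form, $b_1,\dots,b_m$ is a basis of $\mathbb R^m$, the pair $(A_b,C_b)$ is observable, and the eigenvalues of $A_a$ are the values of $\lambda$ at which the rank drops. If $C$ has $m$ rows, the components $e_b$ and $y_b$ are absent.*

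## References

[1] S. Wang, A. Polyakov, G. Zheng, X. Ping and D. Boutat, "Homogeneous control design using invariant ellipsoid method," arXiv:2310.16199, 2023.

[2] J. Abedor, K. Nagpal and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

[3] S. A. Nazin, B. T. Polyak and M. V. Topunov, "Rejection of bounded exogenous disturbances by the method of invariant ellipsoids," *Autom. Remote Control*, vol. 68, 2007.

[4] H. J. Sussmann, E. D. Sontag and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[5] W. Liu, Y. Chitour and E. Sontag, "On finite-gain stabilizability of linear systems subject to input saturation," *SIAM J. Control Optim.*, vol. 34, 1996.

[6] A. Saberi, P. Hou and A. A. Stoorvogel, "On simultaneous global external and global internal stabilization of critically unstable linear systems with saturating actuators," *IEEE Trans. Autom. Control*, vol. 45, 2000.

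[7] X. Wang, A. Saberi, H. F. Grip and A. A. Stoorvogel, "Simultaneous external and internal stabilization of linear systems with input saturation and non-input-additive sustained disturbances," *Automatica*, vol. 48, 2012.

[8] Y. Chitour, M. Harmouche and S. Laghrouche, "$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design," *SIAM J. Control Optim.*, vol. 53, 2015.

[9] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[10] G. Goel and B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[11] O. Sabag, S. Lale and B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782, 2022.

[12] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, 2005.

[13] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, vol. 50, 1983.

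[14] B. Kalyanasundaram and K. Pruhs, "Speed is as powerful as clairvoyance," *J. ACM*, vol. 47, 2000.

[15] V. Andrieu, L. Praly and A. Astolfi, "Homogeneous approximation, recursive observer design, and output feedback," *SIAM J. Control Optim.*, vol. 47, 2008.

[16] P. Sannuti and A. Saberi, "Special coordinate basis for multivariable linear systems: finite and infinite zero structure, squaring down and decoupling," *Int. J. Control*, vol. 45, 1987.
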